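\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bU}{\mathbf{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}
\title{Non-Smooth Private Stochastic Convex Optimization:\\
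Optimal Rates without Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feldman, Koren and Talwar (2020) showed that $n$ gradient evaluations suffice
for the optimal excess loss in differentially private stochastic convex
optimization, provided that the losses are sufficiently smooth. For non-smooth
losses the best published bounds are larger by a polynomial factor, except in
low dimension.

We show that for arbitrary convex Lipschitz losses on $\R^d$, the optimal
$(\eps,\delta)$-private rate $\alpha$ is attained, up to a constant factor,
with $O(\alpha^{-2}+\eps n\sqrt{\log\log n})$ subgradient evaluations. In
particular, $n$ evaluations suffice in every dimension when
$\eps\le1/\sqrt{\log\log n}$, and $O(n\sqrt{\log\log n})$ suffice for all
$\eps\le1$. The same bounds hold for the optimal rate under pure differential
privacy when $d\ge\log n$. The algorithm is a Hamiltonian dynamics whose
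momenta are resampled along a binary tree. Its utility follows from a
contraction of relative entropy that requires no smoothness, and its privacy
follows from a comparison with a multiplicative cascade.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) one receives $n$ independent samples
from an unknown distribution $\cP$ and seeks a point of a convex set
$\K\subseteq\R^d$ at which $F(w)=\E_{x\sim\cP}f(w,x)$ is nearly minimal. The
losses $f(\cdot,x)$ are convex and $L$-Lipschitz, and $\K$ has diameter $D$.
Under $(\eps,\delta)$-differential privacy (DP), the optimal excess loss is of
order $DL(1/\sqrt n+\sqrt{d\ln(1/\delta)}/(\eps n))$ \cite{BST14,BFTT19}. This
paper concerns the number of subgradient evaluations needed to reach it.

The main theorem of Feldman, Koren and Talwar \cite[Theorem 1.1]{FKT20}
achieves this rate with $n$ evaluations when the smoothness parameter of the
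losses is $O(\frac LD\min\{\sqrt n,\eps n/\sqrt{d\ln(1/\delta)}\})$.
Smoothness makes a gradient step non-expansive, which both of their privacy
proofs require. Without it their method takes about $n^2$ evaluations, as does
noisy SGD \cite{BFGT20}.

Subquadratic bounds for non-smooth losses were found by Asi et
al.~\cite{AFKT21} and by Kulkarni, Lee and Liu \cite{KLL21}. Carmon et
al.~\cite{CJJ23} then reached the optimal rate, up to logarithmic factors, with
\[
\widetilde O\Big(\min\{n,\eps^2n^2/d\}
+\min\{(nd)^{2/3}/\eps,\;n^{4/3}\eps^{1/3}\}\Big)
\]
evaluations. For constant $\eps$ this is nearly linear when $d\le\sqrt n$, and
it is $n^{4/3}$ when $d=n$. Menart and Nikolov \cite{MN26} survey these bounds
and prove that excess loss $\alpha DL$ requires
$\widetilde\Omega(\min\{\alpha^{-2},n\}+\sqrt d/\alpha)$ evaluations, even for
smooth losses.\footnote{They also give a larger lower bound for non-smooth
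losses, for optimizers that see each batch of gradients only through a
separately privatized message. Our algorithm is outside that model, because it
keeps raw gradients in a hidden state.} Under pure DP ($\delta=0$) the optimal
privacy term is $d/(\eps n)$ \cite{BST14}. Lin et al.~\cite{LWMW25} attain it
for the empirical loss, up to logarithmic factors, with
$\widetilde O(n^2\eps^{3/2}/d)$ evaluations.

We remove the smoothness assumption with no polynomial or logarithmic overhead
in either the excess loss or the number of evaluations.

\begin{thm}\label{thm:main}
Let $\K\subseteq\R^d$ be closed and convex with diameter at most $D$, and let
each $f(\cdot,x)$ be convex and $L$-Lipschitz on $\R^d$. Let $n\ge16$,
$\eps\in(0,1]$, $\delta\in[0,1/n]$ and
$\Lambda=\min\{\ln(1/\delta),\,d+\ln n\}$. For every integer $N\ge1$ there is
an $(\eps,\delta)$-DP algorithm that evaluates at most $N$ subgradients and, on
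$n$ i.i.d.\ samples from any $\cP$, returns $\hat w\in\K$ with
\[
\E F(\hat w)-\min_{\K}F=O\left(DL\left(\frac1{\sqrt n}
+\frac{\sqrt{d\Lambda}}{\eps n}+\frac1{\sqrt N}
+\frac{\sqrt{d\Lambda\ln\ln n}}{N}\right)\right).
\]
\end{thm}

Write $\alpha_*=1/\sqrt n+\sqrt{d\Lambda}/(\eps n)$. With
$\Lambda=\ln(1/\delta)$ this is the optimal rate of \cite{BFTT19,FKT20}. With
$\delta=0$ and $d\ge\ln n$ it is the optimal pure DP rate
$\Theta(1/\sqrt n+d/(\eps n))$. Substituting for $N$ gives the following.

\begin{cor}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, excess loss $O(DL\alpha_*)$ is
achievable
\begin{enumerate}
\item with $n$ subgradient evaluations, if $\eps\le1/\sqrt{\ln\ln n}$ or
$d\Lambda\le n/\ln\ln n$;
\item with $\lceil\alpha_*^{-2}+\eps n\sqrt{\ln\ln n}\,\rceil
=O(n\sqrt{\ln\ln n})$ evaluations, in all cases.
\end{enumerate}
\end{cor}

Thus for constant $\eps$ in high dimension we miss a linear bound by a factor
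$\sqrt{\ln\ln n}$. The statement also differs from that of \cite{FKT20} in
three other ways. It gives $(\eps,\delta)$-DP and pure DP, and does not recover
their guarantee for all R\'enyi orders. As in \cite{KLL21,CJJ23}, subgradients
may be requested outside $\K$. Finally, apart from the $N$ subgradients, the
algorithm uses $O(N)$ projections onto $\K$ and $O(Nd\log^2N)$ arithmetic
operations. The proof has four ingredients.

\paragraph{Tree-HMC:}
The iterate is a weighted sum of logarithmically many particles. Each is pushed
by the subgradients and is tied to the origin by a spring. The velocity of
particle $j$ is replaced by a fresh Gaussian $2^j$ times per epoch. The effect
of one subgradient can then be reproduced \emph{exactly} by shifting later
Gaussians. Runs on neighboring datasets can therefore be compared along
identical query points, and no stability of the gradient step is needed. The
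design draws on Hamiltonian Monte Carlo (HMC) \cite{DKPR87}, oscillator heat
baths \cite{FKM65} and tree aggregation \cite{DNPR10,CSS11,KMS21}. Tree
aggregation was combined with momentum, for smooth losses, in
\cite{ZTC22,CGT25}.

\paragraph{Amplification by a random position:}
Composing over the levels of the tree would cost a logarithmic factor. To avoid
it, we use each sample at a secret random step. Choquette-Choo et
al.~\cite{CGST23} showed that shuffling reduces the overhead of the
non-adaptive tree mechanism to $\sqrt{\log\log(1/\delta)}$. The random
allocation we use, and the reduction from adaptive vectors to scalars, appear in
\cite{CGST23,CGHST24}. We dominate the likelihood ratio by a multiplicative
cascade, and find that level $j$ can tolerate a privacy loss whose variance
\emph{grows} linearly in $j$.

\paragraph{Entropy contraction:}
The subgradients are correlated with the noise, which defeats the usual regret
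analysis. We instead track the relative entropy to a Gibbs measure, namely the
regularized exponential mechanism of \cite{GLL22} for the population loss. One
epoch contracts it by a constant factor, up to an additive $O(d)$. The key step
pairs the velocity with the displacement of a Brenier map. This device is due to
Lu \cite{Lu26}, for continuous-time underdamped Langevin dynamics, and the use
of a single map for the whole time interval is in the spirit of Serre
\cite{Ser18}. We adapt it to discrete time, stochastic subgradients and many
resampling rates, with constants independent of the number of particles.

\paragraph{Localization:}
The ingredients above give a one-pass algorithm for small $\eps$ and
$\delta>0$. For the other parameters we run it on resampled data inside the
iterative localization scheme of \cite{FKT20}. For pure DP we apply a variant of
the purification of \cite{LWMW25} in each phase, at the resolution of that
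phase. This avoids the logarithmic loss incurred by purifying once at the end.

\section{Preliminaries}

Norms are Euclidean. The letters $C$ and $c$ denote positive universal
constants that may change from line to line; numbered constants are fixed.

\subsection{Convex Loss Minimization}

A subgradient evaluation returns $g(w,x)\in\partial f(w,x)$, for a fixed
measurable selection $g$. We write $\Pi_\K$ for the projection onto $\K$. A
subgradient of $\dist(\cdot,\K)$ is computable from one projection. We use the
standard consequence of the stability of regularized empirical risk
minimization.

\begin{lem}[\cite{SSSS09}]\label{lem:erm}
Fix $z\in\R^d$ and $\mu>0$, let $S\sim\cP^n$, and let $\bar w$ minimize
$\frac1n\sum_{x\in S}f(w,x)+\frac\mu2\|w-z\|^2$ over $\K$. For every fixed
$w\in\K$,
\[
\E\Big[F(\bar w)+\frac\mu2\|\bar w-z\|^2\Big]
\le F(w)+\frac\mu2\|w-z\|^2+\frac{4L^2}{\mu n}.
\]
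\end{lem}

\subsection{Probability Measures}

We write $\Ent$ for differential entropy, $|B|$ for volume, and $\gamma$ for
the standard Gaussian measure in any dimension. Inside $\Ent$ and $\mathrm{KL}$,
a random variable stands for its law. We use the chain rule, convexity and data
processing for $\mathrm{KL}$, and the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\mu\varphi\le\KL\mu\nu+\ln\E_\nu e^\varphi.
\end{equation}

\begin{lem}\label{lem:gauss}
For a random vector $v$ and a positive definite matrix $H$,
\[
\|\E v\|^2\le2\,\KL v\gamma,\qquad
\E[v^\top(\Id-H)v]\le4\,\KL v\gamma-\ln\det H.
\]
\end{lem}
\begin{proof}
Apply \eqref{eq:dv} to $\varphi(z)=\ip{\E v}z$ and to
$\varphi(z)=z^\top(\Id-H)z/4$. In the second case
$\E_\gamma e^\varphi=\det((\Id+H)/2)^{-1/2}\le(\det H)^{-1/4}$, by the AM--GM
inequality for each eigenvalue.
\end{proof}

\begin{thm}[{\cite{Bre91}, \cite[Theorem 4.4]{McC97}}]\label{thm:brenier}
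Let $\rho$ be a probability density on a Euclidean space with finite second
moment, and let $B$ be a compact convex set of positive volume. There is a
finite convex function $\psi$, with all subgradients in $B$, such that
$\nabla\psi$ maps $\rho$ to the uniform measure on $B$. Its Alexandrov Hessian,
which exists almost everywhere, satisfies $\det\nabla^2\psi=|B|\rho$ at
$\rho$-almost every point.
\end{thm}

\begin{thm}[Kahane's inequality \cite{Kah85}]\label{thm:kahane}
Let $(X_t)$ and $(Y_t)$ be finite centered Gaussian vectors with
$\E X_tX_{t'}\le\E Y_tY_{t'}$ for all $t,t'$. For weights $p_t\ge0$ and a convex
Lipschitz function $\varphi$,
\[
\E\,\varphi\Big(\sum_tp_te^{X_t-\E X_t^2/2}\Big)
\le\E\,\varphi\Big(\sum_tp_te^{Y_t-\E Y_t^2/2}\Big).
\]
\end{thm}

\subsection{Differential Privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta$ for every
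event $E$, whenever $S'$ is obtained from $S$ by replacing one sample. We use
\emph{parallel composition}: if $(\eps,\delta)$-DP algorithms are run on
disjoint parts of the data, each receiving the outputs of the previous ones, the
whole procedure is $(\eps,\delta)$-DP. The next lemma is a form of a result of
Karwa and Vadhan \cite{KV18}.

\begin{lem}\label{lem:resample}
Let $\mathcal A$ be $(\eps_0,\delta_0)$-DP on $N$ samples, with $\eps_0\le1$.
Running $\mathcal A$ on $N$ independent uniform draws from a dataset of size $n$
is $(\eps',e^{\eps'}N\delta_0/n)$-DP, where $\eps'=2\eps_0N/n$.
\end{lem}
\begin{proof}
Let $S'$ be $S$ with $x$ replaced by $x'$. Switch the draws from $S$ to $S'$ one
at a time. Fix an event, and let $p(y)$ be its probability when the draw being
switched equals $y$. Put $p_{\min}=\min_{y\in S'}p(y)$. The switch lowers the
probability by $(p(x)-p(x'))/n\le(2\eps_0p_{\min}+\delta_0)/n$, and the
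probability after the switch is at least $p_{\min}$. Iterating $N$ times gives
the claim.
\end{proof}

\section{DP SCO via Hamiltonian Dynamics on a Tree}\label{sec:tree}

Until Section~\ref{sec:anneal} the losses are $1$-Lipschitz and there is no
constraint. An epoch has $T=2^J$ steps, with $J\ge1$. For $0\le j\le J$, divide
$\{1,\dots,T\}$ into $2^j$ intervals of equal length, called the \emph{blocks of
level $j$}. Let $I_j(t)$ be the level-$j$ block containing $t$. If $j\ge1$ and
$I_j(t)$ is the left half of $I_{j-1}(t)$, let $I_j^+(t)$ be the right half.
Otherwise $I_j^+(t)$ is empty. Define weights $a_j>0$ and spring constants
$\lambda_j$ by
\[
\Gamma=\sum_{j=0}^J\frac1{j+1},\quad
a_j^2=\frac1{(j+1)^2}+\frac1{(j+1)\Gamma},\quad
\kappa_j=\frac{\min\{j+1,J-j+1\}^2}{120},\quad \lambda_j=2^j\kappa_j.
\]
Since $\sum_{j\ge0}(j+1)^22^{-j}=12$, these satisfy
\begin{equation}\label{eq:sums}
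\sum_ja_j^2\le3,\qquad\sum_j2^{-j}\kappa_j\le\frac1{10},\qquad
\sum_j\frac1{\kappa_j}\le C,\qquad\sum_j2^j(\kappa_j+\kappa_j^2)\le CT.
\end{equation}

For $q=(q_0,\dots,q_J)\in(\R^d)^{J+1}$ put $Aq=\sum_ja_jq_j$. Let $\nu$ be the
law under which the $q_j\sim\cN(0,\Id/\lambda_j)$ are independent. Under $\nu$
we have $Aq\sim\cN(0,\varsigma^2\Id)$, where
$\varsigma^2=\sum_ja_j^2/\lambda_j\in[120,360]$. To sample from $\nu$
conditioned on $Aq=w$, draw $\zeta\sim\nu$ and set
\begin{equation}\label{eq:cond}
q_j=\zeta_j+\frac{a_j}{\lambda_j\varsigma^2}(w-A\zeta).
\end{equation}
In particular, $q_j$ is conditionally Gaussian with mean
$a_jw/(\lambda_j\varsigma^2)$ and covariance at most $\Id/\lambda_j$.

\begin{algorithm}[htb]
\caption{One epoch of Tree-HMC}\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, point $w_0$, inverse temperature $\beta>0$, nominal sample
size $m>0$.
\STATE Assign each sample to an independent uniform step. Let $S_t$ be the
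samples of step $t$.
\STATE Draw $q^0$ from $\nu$ conditioned on $Aq^0=w_0$. Draw independent
$Z_I\sim\cN(0,\Id_d)$ for all blocks $I$.
\FOR{$t=1,\dots,T$}
\STATE For each $j$, let $v_j^t=Z_{I_j(t)}$ if $t$ is the first step of
$I_j(t)$, and $v_j^t=\tilde v_j^{t-1}$ otherwise.
\STATE Let $q^t=q^{t-1}+v^t/T$, \ $w_t=Aq^t$, \ and
$h_t=\frac Tm\sum_{x\in S_t}g(w_t,x)$.
\STATE Let $\tilde v^t=v^t-\phi^t/T$, where
$\phi_j^t=\beta a_jh_t+\lambda_jq_j^t$.
\ENDFOR
\STATE Draw $\tau$ uniformly from $[0,T]$ and define $q^\tau$ by linear
interpolation.
\RETURN $Aq^T$ or $Aq^\tau$, each with probability $1/2$.
\end{algorithmic}
\end{algorithm}

Both parts of the analysis need to know that the springs are weak within a
block. Write $\partial^2x(s)=x(s+1)-2x(s)+x(s-1)$.

\begin{lem}\label{lem:spring}
Let $0\le\theta\le1/\ell^2$ and suppose that $\partial^2x(s)=-\theta(x(s)-p_s)$
for $0<s<\ell$. For $1\le s\le\ell$, the value $x(s)$ equals
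$\omega_s(x(1)-x(0))$ plus a convex combination of $x(0),p_1,\dots,p_{s-1}$.
Here $0<\omega_s\le s$, and all coefficients depend only on $\theta$ and $s$.
\end{lem}
\begin{proof}
Summing twice gives
$x(s)=x(0)+s(x(1)-x(0))-\theta\sum_{i=1}^{s-1}(s-i)(x(i)-p_i)$. Regard $x(s)$ as
a linear form in $x(0)$, $x(1)-x(0)$ and the $p_i$. Since
$\theta\sum_i(s-i)\le1/2$, induction shows that the first coefficient lies in
$[1/2,1]$ and the second, $\omega_s$, in $[s/2,s]$. The coefficient of $p_i$ is
$\theta\omega_{s-i}\ge0$. The solution $x\equiv p\equiv1$ shows that the
coefficients of $x(0)$ and the $p_i$ sum to one.
\end{proof}

The lemma applies to $q_j$ on a level-$j$ block, with $\ell=T2^{-j}$ and
$\theta=\lambda_j/T^2$, because $\theta\ell^2=2^{-j}\kappa_j\le1$.

\subsection{Privacy Guarantees for One Epoch}

\begin{thm}\label{thm:privacy}
There is a constant $c_1>0$ with the following property. If $0<\delta\le1/T$,
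$0<\eps\le\Gamma^{-1/2}$ and $\beta/m\le c_1\eps/\sqrt{\ln(1/\delta)}$, then for
every $w_0$ the trajectory $(w_1,\dots,w_T)$ of Algorithm~\ref{alg:epoch} is
$(\eps,\delta)$-DP. Hence so is its output.
\end{thm}

We first show that a subgradient can be traded for a shift of later noise.
Treat $b_t=\beta h_t/T$ as a free input. Each coordinate of the trajectory is
then a linear function of the same coordinate of $q^0$, $(Z_I)$ and $(b_t)$, and
$w_t$ does not depend on $b_s$ for $s\ge t$.

\begin{lem}\label{lem:shift}
For each $t$ there are reals $c_{t,I}$, which vanish unless the block $I$ starts
after step $t$, such that adding a vector $b$ to $b_t$ has the same effect on
$(w_1,\dots,w_T)$ as adding $c_{t,I}b$ to $Z_I$ for every $I$. If $I$ has level
$j$, then
\begin{equation}\label{eq:shift}
|c_{t,I}|\le\frac1{a_j}\Big(3\cdot\mathbf 1[I=I_j^+(t)]+11(j+1)^32^{-j}\Big).
\end{equation}
\end{lem}
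\begin{proof}
By linearity we may take $d=1$, $q^0=0$, $b_t=-1$ and $b_s=0$ for $s\ne t$. We
must choose $Z_I=c_{t,I}$ so that the trajectory vanishes. Put
$e_j(s)=a_jq_j^s$. On a level-$j$ block $I=\{s_0+1,\dots,s_1\}$ the dynamics
reads
\[
e_j(s_0+1)-e_j(s_0)=\frac{a_jZ_I}T,\qquad
\partial^2e_j(s)=-\frac{\lambda_j}{T^2}e_j(s)+\frac{a_j^2}T\mathbf 1[s=t]
\quad(s_0<s<s_1).
\]

We first solve the problem without springs. Let $e_j^\circ$ start at zero. Let
its increment be $a_j^2/T$ on the steps of $I_j(t)$ after $t$, be
$-\sum_{i<j}a_i^2/T$ on the steps of $I_j^+(t)$, and be zero elsewhere. Every
step after $t$ lies in exactly one $I_j^+(t)$, and there the increments of
levels $0,\dots,j$ cancel while the others are zero. Hence
$\sum_je_j^\circ\equiv0$. Also $\|e_j^\circ\|_\infty\le3\cdot2^{-j}$. This
solution accounts for the first term of \eqref{eq:shift}.

Now write $e_j=e_j^\circ+y_j$. The correction satisfies
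$\partial^2y_j=-\lambda_j(y_j+e_j^\circ)/T^2$ inside each level-$j$ block. It
vanishes up to time $t$, and also at $t+1$ if $t+1\in I_j(t)$. Its first
increment is free in each block that starts after $t$. For $j=0,1,\dots,J$ in
turn, choose these increments from left to right so that $Y_j=y_0+\dots+y_j$
vanishes at the last step of each such block. This is possible because
$\omega_\ell>0$ in Lemma~\ref{lem:spring}. Blocks of level $J$ are single steps,
so $Y_J\equiv0$ and the trajectory vanishes.

It remains to bound the increments. Let
$\Theta_j=\sum_{i\le j}\lambda_i\|y_i+e_i^\circ\|_\infty$. Inside a level-$j$
block, both $|\partial^2Y_j|$ and $|\partial^2y_j|$ are at most $\Theta_j/T^2$.
On $I_j(t)$ the function $Y_j$ starts with zero value and slope, so
$|Y_j|\le4^{-j}\Theta_j/2$ there. On each later block its endpoint values obey
the same bound, and it deviates from its chord by at most $4^{-j}\Theta_j/8$.
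Thus $\|Y_j\|_\infty\le4^{-j}\Theta_j$, and so
$\|y_j\|_\infty\le5\cdot4^{-j}\Theta_j$. By \eqref{eq:sums},
\[
\Theta_j\le\sum_{i\le j}\big(5\cdot2^{-i}\kappa_i\Theta_j+3\kappa_i\big)
\le\frac{\Theta_j}2+\frac{(j+1)^3}{40},
\]
so $\Theta_j\le(j+1)^3$. If $z/T$ is the first increment of $y_j$ in a block,
then $|y_j(s_1)-y_j(s_0)-2^{-j}z|\le4^{-j}\Theta_j/2$. Hence
$|z|\le11\cdot2^{-j}\Theta_j$, which gives the second term of \eqref{eq:shift}.
\end{proof}

Next we bound the cascade that will dominate the likelihood ratio.

\begin{lem}\label{lem:cascade}
There is a constant $c_2>0$ with the following property. Let $0<\delta\le1/T$,
$0<\eps\le1$ and $\ell=\ln(1/\delta)$. Suppose that
$\sigma_j^2\le\frac{c_2}\ell\min\{\eps^2(j+1)^2,\,j+1\}$ for $0\le j\le J$. For
independent standard Gaussians $\xi_I$, one for each block, let
\[
\cM=\frac1T\sum_{t=1}^T
\exp\Big(\sum_{j=0}^J\big(\sigma_j\xi_{I_j(t)}-\sigma_j^2/2\big)\Big).
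\]
Then $\E(\cM-e^{\eps/2})_+\le\delta/3$ and $\E(1-e^{\eps/2}\cM)_+\le\delta/3$.
\end{lem}
\begin{proof}
Write $\xi_I=\xi_I(1)$ for independent Brownian motions $\xi_I(\cdot)$. For a
level-$j$ block $I$ with ancestors $I_0,\dots,I_{j-1}$, and for $r\in[0,1]$, set
\[
X_I(r)=\sum_{i<j}\sigma_i\xi_{I_i}+\sigma_j\xi_I(r),\qquad
\cM_I(r)=2^{-j}\exp\big(X_I(r)-\tfrac12\E X_I(r)^2\big).
\]
Let $\cM(j+r)$ be the sum of $\cM_I(r)$ over the blocks of level $j$. This is a
continuous martingale on $[0,J+1]$ that starts at $1$ and ends at $\cM$. Its
quadratic variation is
$\sum_j\sigma_j^2\sum_{I\text{ of level }j}\int_0^1\cM_I(r)^2\,dr$.

The variance of $X_I(1)$ is at most $c_2(j+1)^2/\ell$. By Doob's inequality for
exponential martingales, $\sup_rX_I(r)\le(j+1)/4$ except with probability
$e^{-\ell/(32c_2)}$. There are fewer than $2T\le e^{2\ell}$ blocks. When the
bound holds for all of them, the quadratic variation is at most
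\[
\sum_j\sigma_j^2\,2^{-j}e^{(j+1)/2}\le Cc_2\eps^2/\ell,
\]
since $\sqrt e<2$. A continuous martingale moves by more than $z$ while
accumulating quadratic variation at most $V$ with probability at most
$2e^{-z^2/(2V)}$. As $\ell\ge\ln2$, for small enough $c_2$ we obtain
\[
\Pr[|\cM-1|>\eps/3]\le e^{2\ell-\ell/(32c_2)}+2e^{-\ell/(Cc_2)}\le\delta^{10}.
\]
Both functions in the statement vanish when $|\cM-1|\le\eps/3$. The second is at
most $1$, so its mean is at most $\delta^{10}$. For the first, Jensen's
inequality and $J+1\le3\ell$ give $\E\cM^2\le\exp(\sum_j\sigma_j^2)\le1/\delta$.
By Cauchy--Schwarz its mean is at most $\delta^{9/2}\le\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $x$ be the sample to be replaced. Condition on $q^0$ and on the steps
assigned to the other samples. Let $w(Z)$ be the trajectory of the run with $x$
deleted, as a function of $Z=(Z_I)$. Put $u_t(Z)=\frac\beta m\,g(w_t(Z),x)$. This
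vector has norm at most $\beta/m$ and depends only on blocks that start at or
before step $t$.

Suppose that $x$ is assigned to step $t$. Then the trajectory is $w(Z')$, where
$Z'_I=Z_I+c_{t,I}u_t(Z)$. Indeed, as long as the two trajectories agree, the
other samples contribute the same subgradients, and Lemma~\ref{lem:shift} shows
that they agree at the next step. Only blocks that start after $t$ are shifted,
and the shift is determined by the remaining blocks. Averaging over $t$, the law
of $Z'$ therefore has density
\[
\cL(Z)=\frac1T\sum_{t=1}^T\prod_I\exp\Big(c_{t,I}\ip{u_t(Z)}{Z_I}
-\tfrac12c_{t,I}^2\|u_t(Z)\|^2\Big)
\]
with respect to $\gamma$.

Let $\bar c_{t,I}$ be $\beta/m$ times the right side of \eqref{eq:shift}, and
let $\varphi$ be convex and Lipschitz. Order the blocks by their first step,
breaking ties arbitrarily. Going from the last block to the first, replace the
factors of block $I$ by $\exp(\bar c_{t,I}\xi_I-\bar c_{t,I}^2/2)$, for a fresh
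scalar standard Gaussian $\xi_I$. No replacement decreases $\E\varphi(\cL)$. To
see this, condition on the earlier $Z$'s and the later $\xi$'s. All other factors
and all vectors $c_{t,I}u_t$ are then fixed, and
$c_{t,I}c_{t',I}\ip{u_t}{u_{t'}}\le\bar c_{t,I}\bar c_{t',I}$. So
Theorem~\ref{thm:kahane} applies.

After all replacements, the Gaussian parts of the exponents have covariance
\[
\sum_I\bar c_{t,I}\bar c_{t',I}
\le\frac{C\beta^2}{m^2}\sum_j\frac{\mathbf 1[I_j(t)=I_j(t')]+(j+1)^62^{-j}}{a_j^2}
\le\sum_j\sigma_j^2\,\mathbf 1[I_j(t)=I_j(t')],
\]
where $\sigma_j^2=C\beta^2/(m^2a_j^2)$. In the last step the convergent series
was absorbed into the term $j=0$, using $a_j^{-2}\le(j+1)^2$. Since also
$a_j^{-2}\le(j+1)\Gamma$ and $\eps^2\Gamma\le1$, the $\sigma_j$ satisfy the
hypothesis of Lemma~\ref{lem:cascade} when $c_1$ is small. A further application
of Theorem~\ref{thm:kahane} gives $\E\varphi(\cL)\le\E\varphi(\cM)$.

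Let $P$, $P'$ and $Q$ be the laws of the trajectory with $x$, with its
replacement, and with neither. Taking for $\varphi$ the two functions of
Lemma~\ref{lem:cascade}, we find that for every event $E$,
\[
P(E)\le e^{\eps/2}Q(E)+\delta/3,\qquad Q(E)\le e^{\eps/2}P'(E)+\delta/3.
\]
Thus $P(E)\le e^\eps P'(E)+\delta$, and averaging removes the conditioning.
\end{proof}

\subsection{Utility Guarantees for One Epoch}

Suppose that $F$ has a minimizer $w^*$ over $\R^d$, and set $M=d+\|w^*\|^2$.
Define the nonnegative convex functions
\[
W_\beta(w)=\beta(F(w)-F(w^*))+\frac{\|w\|^2}{2\varsigma^2},\qquad
U(q)=\beta(F(Aq)-F(w^*))+\frac12\sum_j\lambda_j\|q_j\|^2,
\]
and the probability densities $\pi_\beta\propto e^{-W_\beta}$ and
$\hat\pi=e^{-U}/\mathcal Z$. Under $\hat\pi$, the point $Aq$ has law $\pi_\beta$
and the conditional law of $q$ is \eqref{eq:cond}.

\begin{thm}\label{thm:contract}
There are constants $c_0\in(0,1)$ and $T_0\ge2$ with the following property. Let
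$T\ge\max\{T_0,m\}$ and $\beta^2\le dm$. Let $S$ consist of $\Poi(m)$ i.i.d.\
samples from $\cP$, independent of a random starting point $w_0$. Then the output
$w$ of Algorithm~\ref{alg:epoch} satisfies
\[
\KL w{\pi_\beta}\le(1-c_0)\,\KL{w_0}{\pi_\beta}+CM.
\]
\end{thm}

The proof uses three lemmas. The first converts relative entropy into moment
bounds.

\begin{lem}\label{lem:moments}
For any random $w$ and $q$, and every $j$,
\[
\E W_\beta(w)\le2\,\KL w{\pi_\beta}+CM,\qquad
\lambda_j\E\|q_j\|^2\le8\,\KL q{\hat\pi}+CM.
\]
\end{lem}
\begin{proof}
By convexity, $e^{-W_\beta(w)/2}\le e^{W_\beta(w^*)/2}e^{-W_\beta((w+w^*)/2)}$.
Integration gives
$\E_{\pi_\beta}e^{W_\beta/2}\le2^de^{W_\beta(w^*)/2}\le e^{CM}$. Under $\hat\pi$,
\eqref{eq:cond} and $a_j^2/\lambda_j\le\varsigma^2$ give
$\lambda_j\|q_j\|^2\le2\chi+4W_\beta(Aq)$, where $\chi$ is independent of $Aq$
and is dominated by a $\chi^2_d$ variable. Hence
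$\E_{\hat\pi}e^{\lambda_j\|q_j\|^2/8}\le2^{d/2}e^{CM}$. Both claims now follow
from \eqref{eq:dv}.
\end{proof}

For the rest of this subsection assume the hypotheses of
Theorem~\ref{thm:contract}. Let $R=\KL{w_0}{\pi_\beta}=\KL{q^0}{\hat\pi}$, which
we may take to be finite. The batches $S_t$ are independent and have
$\Poi(m/T)$ elements. Consequently
\begin{equation}\label{eq:oracle}
\E[\phi^t\mid q^t,v^t]\in\partial U(q^t),\qquad\E\|h_t\|^2\le1+T/m\le2T/m.
\end{equation}
Let $\mathcal D$ be the set of pairs $(j,t)$ such that $t$ is the last step of a
level-$j$ block. These index the velocities that are discarded. Define
\[
\eta=\frac1{2T^2}\sum_{t=1}^T\E\|\phi^t\|^2,\qquad
\Delta=\frac12\sum_{(j,t)\in\mathcal D}\E\big\|\E[\tilde v_j^t\mid q^t]\big\|^2.
\]

\begin{lem}\label{lem:dissip}
We have $\eta\le C(M+R/T)$. Moreover, for $1\le t\le T$,
\[
\KL{(q^{t-1},v^t)}{\hat\pi\otimes\gamma}\le R+\eta,\qquad\text{and}\qquad
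\KL{q^T}{\hat\pi}\le R+\eta-\Delta.
\]
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:spring} block by block, with $p_s=-\beta a_jh_s/\lambda_j$.
It expresses $q_j^t$ as a deterministic convex combination of $q_j^0$ and the
$p_s$, plus a combination of the level-$j$ vectors $Z_I$ with deterministic
coefficients in $[0,2^{-j}]$. By \eqref{eq:cond},
$\lambda_j^2\E\|q_j^0\|^2\le\lambda_jd+a_j^2\E\|w_0\|^2$. Therefore
\[
\E\|\phi_j^t\|^2\le C\big(\beta^2a_j^2T/m+2^j\kappa_jd
+a_j^2\E\|w_0\|^2+2^j\kappa_j^2d\big).
\]
Sum over $j$ using \eqref{eq:sums} and $\beta^2\le dm$. Since
$\E\|w_0\|^2\le C(R+M)$ by Lemma~\ref{lem:moments}, this proves the bound on
$\eta$.

Up to an additive constant, $\KL{(q,v)}{\hat\pi\otimes\gamma}$ equals
$\E[U(q)+\|v\|^2/2]-\Ent(q,v)$. For a fixed batch $S_t$, the map
$(q^{t-1},v^t)\mapsto(q^t,\tilde v^t)$ is a composition of two measurable shears.
It is thus a volume-preserving bijection and preserves entropy. The batch is
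independent of $(q^{t-1},v^t)$, and averaging over it cannot decrease entropy.
The energy $U(q)+\|v\|^2/2$ changes by
\[
U(q^t)-U(q^{t-1})-\ip{\phi^t}{q^t-q^{t-1}}+\frac{\|\phi^t\|^2}{2T^2}.
\]
By \eqref{eq:oracle} and convexity, the first three terms together have
nonpositive mean. So the step raises the relative entropy by at most
$\E\|\phi^t\|^2/(2T^2)$.

After the step, the velocities $\tilde v_j^t$ with $(j,t)\in\mathcal D$ are
replaced by independent standard Gaussians, or dropped if $t=T$. By the chain
rule, the relative entropy decreases by their conditional relative entropy to
$\gamma$, given $q^t$ and the other velocities. By Lemma~\ref{lem:gauss} and
Jensen's inequality, this is at least
$\frac12\sum_{j:(j,t)\in\mathcal D}\E\|\E[\tilde v_j^t\mid q^t]\|^2$. The initial
value is $R$, and summing over the steps proves both inequalities.
\end{proof}

If $\Delta$ is large, the final point has made progress. The next lemma shows
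that otherwise the point at a random time has.

\begin{lem}\label{lem:transport}
Let $X=M+R$. There is $\eta'\le C(J+1)X/T$ such that
\[
\KL{q^\tau}{\hat\pi}\le\eta+\eta'
+\min\Big\{R,\ \tfrac45R+C\sqrt{\Delta X}+1\Big\}.
\]
\end{lem}
\begin{proof}
Lemma~\ref{lem:dissip} gives $\KL{q^t}{\hat\pi}\le CX$ for $0\le t\le T$. By
Lemma~\ref{lem:moments},
\begin{equation}\label{eq:mom}
\lambda_j\E\|q_j^t\|^2\le CX,\qquad0\le\E U(q^t)\le C(J+1)X.
\end{equation}
Let $\eta'=\max_t\E U(q^t)/T$. Let $U_-$ and $U_+$ be the averages of $\E U(q^t)$
over $0\le t<T$ and over $0<t\le T$. They differ by at most $\eta'$, so by
convexity
\begin{equation}\label{eq:interp}
\E U(q^\tau)\le\tfrac12(U_-+U_+)\le\min\{U_-,U_+\}+\eta'.
\end{equation}

\emph{Step 1: independent copies.} For the analysis only, take $p$ independent
copies of the whole process and a single common $\tau$. Bold letters denote
concatenations over the copies, and $\bU$ is the sum of their potentials. Write
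$\bv=\bv^{\lceil\tau\rceil}$ and
\[
K_q=\KL{\bq^\tau}{\hat\pi^{\otimes p}},\qquad
K_v=\E\,\KL{\mathrm{law}(\bv\mid\bq^\tau)}\gamma.
\]
Because the reference measure is a product, $K_q\ge p\,\KL{q^\tau}{\hat\pi}$. For
fixed $\tau\in(t-1,t]$ the map $(q^{t-1},v^t)\mapsto(q^\tau,v^t)$ preserves
entropy, so it changes the relative entropy only through $\E U$. Convexity of
$\mathrm{KL}$, Lemma~\ref{lem:dissip} and \eqref{eq:interp} now give
\begin{equation}\label{eq:total}
K_q+K_v\le p(R+\eta+\eta').
\end{equation}
This already proves the first of the two bounds.

\emph{Step 2: a transport map.} Consider the compact convex set
\[
B=\Big\{\bq:\ \bU(\bq)\le p(\E_{\hat\pi}U+1),\quad
\lambda_j\|\bq_j\|^2\le p(\lambda_j\E_{\hat\pi}\|q_j\|^2+1)\text{ for all }j\Big\}.
\]
By the law of large numbers we can fix $p$ so that
$B\cap\{\bU\ge p(\E_{\hat\pi}U-1)\}$ has probability at least $1/2$ under
$\hat\pi^{\otimes p}$. Then $1/2\le|B|\,\mathcal Z^{-p}e^{-p(\E_{\hat\pi}U-1)}$,
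and so
\begin{equation}\label{eq:volume}
\max_B\bU-\ln|B|+p\ln\mathcal Z\le3p.
\end{equation}
Let $\psi$ be given by Theorem~\ref{thm:brenier} for the density of $\bq^\tau$
and the set $B$. Each $\bq^t$ has a density, so $\by^t=\bq^t-\nabla\psi(\bq^t)$ is
defined almost surely. We estimate
\[
\Sigma=\sum_{t=1}^T\E\ip{\bv^t}{\by^t-\by^{t-1}}
\]
from both sides.

\emph{Step 3: upper bound.} Restrict $\psi$ to the segment from $\bq^{t-1}$ to
$\bq^t$. The derivative of a convex function of one variable increases by at
least the integral of its almost-everywhere second derivative. By Fubini's
theorem, almost surely the Alexandrov Hessian exists at almost every point of the
segment. Thus
\[
\ip{\bv^t}{\nabla\psi(\bq^t)-\nabla\psi(\bq^{t-1})}
\ge\frac1T\int_{t-1}^t(\bv^t)^\top\nabla^2\psi(\bq^s)\,\bv^t\,ds.
\]
Put $H=\nabla^2\psi(\bq^\tau)$, which is almost surely positive definite. Apply
Lemma~\ref{lem:gauss} conditionally on $\bq^\tau$, and then the determinant
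identity of Theorem~\ref{thm:brenier}:
\begin{equation}\label{eq:upper}
\Sigma\le\E[\bv^\top(\Id-H)\bv]\le4K_v-\E\ln\det H=4K_v-\ln|B|+\Ent(\bq^\tau).
\end{equation}

\emph{Step 4: lower bound.} On a level-$j$ block $I=\{s_0+1,\dots,s_1\}$,
summation by parts gives
\[
\sum_{t\in I}\ip{\bv_j^t}{\by_j^t-\by_j^{t-1}}
=\frac1T\sum_{t\in I}\ip{\boldsymbol\phi_j^t}{\by_j^t}
+\ip{\tilde\bv_j^{s_1}}{\by_j^{s_1}}-\ip{\mathbf Z_I}{\by_j^{s_0}}.
\]
The last term has mean zero, since $\mathbf Z_I$ is independent of $\bq^{s_0}$.
By \eqref{eq:oracle} and convexity,
$\E\ip{\boldsymbol\phi^t}{\by^t}\ge\E\bU(\bq^t)-\max_B\bU$. For the middle term,
\eqref{eq:mom}, Lemma~\ref{lem:moments} and the definition of $B$ give
$\E\|\by_j^t\|^2\le CpX/\lambda_j$. Since $\by^t$ is a function of $\bq^t$, we may
replace $\tilde\bv_j^t$ by its conditional mean. Cauchy--Schwarz then yields
\[
\Big|\sum_{(j,t)\in\mathcal D}\E\ip{\tilde\bv_j^t}{\by_j^t}\Big|
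\le\sqrt{2p\Delta}\,\Big(CpX\sum_j\frac{2^j}{\lambda_j}\Big)^{1/2}
\le Cp\sqrt{\Delta X},
\]
where we used $\sum_j1/\kappa_j\le C$. Altogether,
\begin{equation}\label{eq:lower}
\Sigma\ge pU_+-\max_B\bU-Cp\sqrt{\Delta X}.
\end{equation}

Finally, $K_q=p\,\E U(q^\tau)-\Ent(\bq^\tau)+p\ln\mathcal Z$. Combining this with
\eqref{eq:interp} and \eqref{eq:volume}--\eqref{eq:lower} gives
$K_q\le4K_v+p(\eta'+3+C\sqrt{\Delta X})$. Adding four times \eqref{eq:total} and
dividing by $5p$ proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
By convexity and data processing, $\KL w{\pi_\beta}$ is at most the average of
$\KL{q^T}{\hat\pi}$ and $\KL{q^\tau}{\hat\pi}$. Choose $c_3\in(0,1/10]$ so small
that $\Delta\le c_3R$ implies $C\sqrt{\Delta X}\le X/10$ in
Lemma~\ref{lem:transport}. If $\Delta\le c_3R$, the average is at most
$0.95R+\eta+\eta'+M$. If $\Delta>c_3R$, it is at most $(1-c_3/2)R+\eta+\eta'$, by
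Lemma~\ref{lem:dissip} and the first bound of Lemma~\ref{lem:transport}. In both
cases $\eta+\eta'\le CM+C(J+1)R/T$. Take $c_0=c_3/4$, and take $T_0$ so large
that $C(J+1)/T\le c_0$ for $T\ge T_0$.
\end{proof}

\subsection{Annealed Tree-HMC}\label{sec:anneal}

We now chain epochs, increasing $\beta$ and $m$ at the same geometric rate. Let
$\Gamma_N=1+\ln(1+\log_2N)$.

\begin{thm}\label{thm:onepass}
Let the losses be convex and $G$-Lipschitz on $\R^d$. Let $z\in\R^d$, $r>0$,
$0<\eps\le\Gamma_N^{-1/2}$ and $0<\delta\le1/N$. There is an $(\eps,\delta)$-DP
algorithm on $N$ samples that evaluates at most one subgradient per sample. If
the samples are i.i.d.\ and $F$ has a minimizer $w^*$ over $\R^d$, then its
output satisfies
\[
\E F(\hat w)-F(w^*)\le CG\Big(\frac1{\sqrt N}
+\frac{\sqrt{d\ln(1/\delta)}}{\eps N}\Big)\Big(r+\frac{\|w^*-z\|^2}r\Big).
\]
\end{thm}
\begin{proof}
If $N<2T_0$, return $z$. Otherwise replace the losses by
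$\frac{\sqrt d}{Gr}f(z+rw/\sqrt d,x)$, which reduces the claim to the case $G=1$,
$z=0$, $r=\sqrt d$. Let $T$ be the largest power of two not exceeding $N$, and
set
\[
\theta=1+\frac{c_0}4,\qquad m=\frac N2\Big(1-\frac1\theta\Big),\qquad
\beta=\min\Big\{\sqrt{dm},\ \frac{c_1\eps m}{\sqrt{\ln(1/\delta)}}\Big\}.
\]
The bound to be proved is now $\E F(\hat w)-F(w^*)\le CM/\beta$.

Put $\beta_i=\beta\theta^{-i}$ and $m_i=m\theta^{-i}$, and let $k=O(\log N)$ be
the least $i\ge0$ with $\beta_i\le\sqrt d$. Draw independent counts
$N_i\sim\Poi(m_i)$ for $0\le i\le k$. If their sum exceeds $N$, return $0$.
Otherwise start from a draw of $\cN(0,\varsigma^2\Id)$. For $i=k,k-1,\dots,0$, run
Algorithm~\ref{alg:epoch} from the current point with parameters $\beta_i,m_i$ on
$N_i$ unused samples. Return the last output.

The counts do not depend on the data, $\beta_i/m_i=\beta/m$, and
$\Gamma\le\Gamma_N$. Privacy thus follows from Theorem~\ref{thm:privacy} and
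parallel composition.

For utility, first suppose that the supply of samples is unlimited, so that the
algorithm never stops early. The starting point has relative entropy at most
$\beta_k(\varsigma\sqrt d+\|w^*\|)\le CM$ to $\pi_{\beta_k}$. The normalizing
constant of $\pi_b$ is nonincreasing in $b$. Hence, by Lemma~\ref{lem:moments},
any random $w$ satisfies
\[
\KL w{\pi_{\theta b}}\le\KL w{\pi_b}+(\theta-1)\E W_b(w)
\le(1+c_0/2)\,\KL w{\pi_b}+CM.
\]
Theorem~\ref{thm:contract} applies to every epoch, because $m_i\le T$ and
$\beta_i^2\le dm_i$. Since $(1+c_0/2)(1-c_0)\le1-c_0/2$, the relative entropy
stays $O(M)$ throughout. Lemma~\ref{lem:moments} then gives
$\E F(\hat w)-F(w^*)\le CM/\beta$.

The sum of the counts is Poisson with mean at most $N/2$, so it exceeds $N$ with
probability at most $2/N$. Excess loss is nonnegative, so stopping early adds at
most $2\|w^*\|/N\le CM/\beta$ to its expectation.
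\end{proof}

This already gives a single-pass algorithm for the constrained problem.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $\delta>0$ and
$\eps\le\Gamma_n^{-1/2}$. There is an $(\eps,\delta)$-DP algorithm that evaluates
at most one subgradient per sample and has expected excess loss
$O(DL(1/\sqrt n+\sqrt{d\ln(1/\delta)}/(\eps n)))$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:onepass} to the losses $f(\cdot,x)+L\dist(\cdot,\K)$, with
$z\in\K$ and $r=D$, and project the output onto $\K$. The claim follows from
$F(\Pi_\K w)\le F(w)+L\dist(w,\K)$.
\end{proof}

\section{Localization: General Budgets and Pure Privacy}

By Lemma~\ref{lem:resample}, we can run the algorithm of
Theorem~\ref{thm:onepass} on any number of draws from the dataset. It then
minimizes the empirical loss, and localization converts this into a population
guarantee. For pure privacy we use the following variant of the construction
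of \cite{LWMW25}.

\begin{lem}\label{lem:pure}
Let $\tilde w\in\K$ be the output of an $(\eps,\delta)$-DP algorithm. Fix
$w_0\in\K$, $s>0$ and $p\in(0,1)$. With probability $1-p$ draw $y$ uniformly from
the ball of radius $s$ around $\tilde w$. Otherwise draw it uniformly from the
ball of radius $D+s$ around $w_0$. If $\delta\le\eps p\,(s/(D+s))^d$, then $y$ is
$(\eps,0)$-DP.
\end{lem}
\begin{proof}
Let $V_s$ be the volume of a ball of radius $s$. The point $y$ always lies in the
larger ball, where its density is
$(1-p)\Pr[\|\tilde w-y\|\le s]/V_s+p/V_{D+s}$. The first term is at most $e^\eps$
times its value on a neighboring dataset, plus $\delta/V_s\le\eps p/V_{D+s}$. Now
use $1+\eps\le e^\eps$.
\end{proof}

Let $\alpha$ be the sum of the four terms in the bound of
Theorem~\ref{thm:main}. We may assume that $N\le n^2$, since a larger $N$ changes
$\alpha$ only by a constant factor. We may also assume that $\alpha\le1/4$, since
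otherwise any point of $\K$ will do. Then $\eps\ge1/n$ and $n,N\ge\alpha^{-2}$.
Call the case $\ln(1/\delta)>d+\ln n$, which includes $\delta=0$, the
\emph{pure case}. Let $k=\lceil\log_4(1/\alpha)\rceil$, so that
$2^k\le\min\{n,N\}$, and define
\[
n_i=\lfloor2^{-i}n\rfloor,\quad N_i=\lfloor2^{-i}N\rfloor,\quad
\mu_i=\frac{16^i\alpha L}D,\quad
\eps_i=\min\Big\{\Gamma_N^{-1/2},\frac{\eps n_i}{2N_i}\Big\},\quad
r_i=C_1\sqrt i\,8^{-i}D.
\]
The constant $C_1$ is chosen below. Let $\delta_i=\eps\,64^{-i}9^{-id}$ in the
pure case and $\delta_i=\delta$ otherwise. Let $\Omega_i(s)$ equal $\mu_is^2/2$
for $s\le2L/\mu_i$, and $2Ls-2L^2/\mu_i$ for larger $s$.

\begin{algorithm}[htb]
\caption{Phased Tree-HMC}\label{alg:phased}
\begin{algorithmic}[1]
\REQUIRE Disjoint parts $S_1,\dots,S_k$ of the dataset with $|S_i|=n_i$, and a
point $w_0\in\K$.
\FOR{$i=1,\dots,k$}
\STATE Let $f_i(w,x)=f(w,x)+\Omega_i(\|w-w_{i-1}\|)+3L\dist(w,\K)$.
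\STATE Run the algorithm of Theorem~\ref{thm:onepass} for $f_i$ on $N_i$
independent uniform draws from $S_i$, with $G=6L$, $z=w_{i-1}$, $r=r_i$ and
privacy parameters $(\eps_i,\delta_i/(3n^2))$.
\STATE Project the result onto $\K$, and then onto the ball of radius $2L/\mu_i$
around $w_{i-1}$. Call this point $\tilde w_i$.
\STATE In the pure case, obtain $y$ from $\tilde w_i$ by Lemma~\ref{lem:pure}
with $s=8^{-i}D$ and $p=64^{-i}$, and let $w_i=\Pi_\K y$. Otherwise let
$w_i=\tilde w_i$.
\ENDFOR
\RETURN $w_k$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:phase}
Each phase is $(\eps,\delta)$-DP. If $\bar w_i$ minimizes
$\hat F_i(w)=\frac1{n_i}\sum_{x\in S_i}f(w,x)+\frac{\mu_i}2\|w-w_{i-1}\|^2$ over
$\K$, then
\[
\E\|w_i-\bar w_i\|^2\le\tfrac1{50}\E\|\bar w_i-w_{i-1}\|^2+Ci\,64^{-i}D^2.
\]
\end{lem}
\begin{proof}
By Lemma~\ref{lem:resample} and $N_i\le n^2$, the point $\tilde w_i$ is
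$(\eps,\delta_i)$-DP. It lies in $\K$, because the second projection moves along
a segment toward $w_{i-1}\in\K$. In the pure case, Lemma~\ref{lem:pure} and
$8^i+1\le9^i$ show that $w_i$ is $(\eps,0)$-DP.

Condition on $S_i$ and $w_{i-1}$, and let $\Phi_i$ be the average of
$f_i(\cdot,x)$ over $S_i$. Neither projection increases $\Phi_i$. The first lowers
the distance penalty at rate $3L$, and the remaining terms are $3L$-Lipschitz. The
second lowers $\Omega_i$ at rate $2L$, and $f$ is $L$-Lipschitz. On $\K$ we have
$\Phi_i\le\hat F_i$, with equality inside the ball. It follows that $\bar w_i$
minimizes $\Phi_i$ over $\R^d$ and that $\Phi_i(\bar w_i)=\hat F_i(\bar w_i)$. By
strong convexity,
$\frac{\mu_i}2\|\tilde w_i-\bar w_i\|^2\le\Phi_i(\tilde w_i)-\Phi_i(\bar w_i)$.

We have $\ln(3n^2/\delta_i)\le Ci\Lambda$ and $\Gamma_N\le C\ln\ln n$. So
Theorem~\ref{thm:onepass}, applied to the uniform distribution on $S_i$, gives
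\[
\frac{\mu_i}2\E\|\tilde w_i-\bar w_i\|^2
\le C_2L\sqrt i\,2^i\alpha\Big(r_i+\frac{\|\bar w_i-w_{i-1}\|^2}{r_i}\Big),
\]
where $C_2$ does not depend on $C_1$. With $C_1=200C_2$ this reads
$\E\|\tilde w_i-\bar w_i\|^2\le(r_i^2+\|\bar w_i-w_{i-1}\|^2)/100$. Finally,
$\E\|w_i-\bar w_i\|^2\le2\E\|\tilde w_i-\bar w_i\|^2+3\cdot64^{-i}D^2$ in both
cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:phased} evaluates at most $\sum_iN_i\le N$ subgradients of
$f$. It is private by Lemma~\ref{lem:phase} and parallel composition.

Let $\bar w_0$ minimize $F$ over $\K$, and put
\[
X_i=\frac{\mu_i}2\E\|\bar w_i-w_{i-1}\|^2,\qquad
Y_i=\frac{\mu_{i+1}}2\E\|\bar w_i-w_i\|^2.
\]
Then $Y_0\le8\alpha LD$, and Lemma~\ref{lem:phase} gives
$Y_i\le X_i+Ci\,4^{-i}\alpha LD$ for $i\ge1$. The pair $(\bar w_{i-1},w_{i-1})$ is
independent of $S_i$, so Lemma~\ref{lem:erm} gives
\[
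\E F(\bar w_i)+X_i\le\E F(\bar w_{i-1})+Y_{i-1}+\frac{4L^2}{\mu_in_i}.
\]
The last term is at most $8^{1-i}\alpha LD$, because $n\ge\alpha^{-2}$. Summing
over $i$ yields $\E F(\bar w_k)+Y_k\le F(\bar w_0)+C\alpha LD$. To finish, note
that $16^k\ge\alpha^{-2}$, so
\[
\E F(w_k)-\E F(\bar w_k)\le L\,\E\|w_k-\bar w_k\|
\le Y_k+\frac{L^2}{2\mu_{k+1}}\le Y_k+\alpha LD.\qedhere
\]
\end{proof}

\section{No Further Gain from Reweighting the Levels}

We do not know whether the factor $\sqrt{\ln\ln n}$ is necessary. Within our
analysis, a different choice of the weights $a_j$ does not remove it. To reach
the optimal rate in one pass, the proofs use $\sum_ja_j^2\le C$. The maximal
inequality in Lemma~\ref{lem:cascade} also uses
$\eps^2\sum_{i\le j}a_i^{-2}\le C(j+1)^2$ for all $j\le J$. On a range
$2^s\le j<2^{s+1}$ contained in $[0,J]$, Cauchy--Schwarz gives
$4^s\le(\sum a_j^2)(\sum a_j^{-2})$, so the range contributes at least $c\eps^2$
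to $\sum_ja_j^2$. There are $\Omega(\log J)$ such ranges. The two conditions
therefore force $\eps^2=O(1/\log\log T)$. Whether $O(n)$ subgradients give the
optimal rate for constant $\eps$ in all dimensions remains open.

\end{document}
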